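# How Far the Marginal Likelihood Certifies Linear Regression: A Sharp Threshold at Log-Normal Hyperpriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the PAC-Bayesian marginal likelihood bounds of Germain, Bach, Lacoste and Lacoste-Julien can be pushed in linear regression. Their sub-gamma bound fails in the Gaussian model it was designed for. Without assumptions on the data, the marginal likelihood controls no loss that grows faster than the logarithm of the error. It does control that logarithm, for every data distribution and up to 5 nats, whenever the prior and the noise are log-concave. For hierarchical priors we find a sharp threshold. If the log-scales of Gaussian weights are independent $\mathcal N(0,\gamma^2)$ variables, the best factor in front of the negative log marginal likelihood is $\max(1,\gamma^2)$. The gap is thus bounded for $\gamma<1$, and can grow linearly with the sample size for $\gamma>1$.

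## 1 Introduction

Germain et al. [8] proposed to read the marginal likelihood as a frequentist certificate. The Bayesian posterior minimizes a PAC-Bayesian bound, and the minimum is the negative log marginal likelihood per example plus a gap. For linear regression, their gap depends on the dimension and on unknown parameters of the data, which are assumed Gaussian. Later bounds for unbounded losses also involve unknown tail constants of the data [5, 17, 19]. Appendix A.1 discusses these and other related works.

We ask what the marginal likelihood certifies when the examples are i.i.d. and nothing else is known. Two examples show that the answer must concern the logarithm of the test error (Section 3). For this loss we prove a PAC-Bayesian bound that has a universal gap, is minimized by the Bayesian posterior, and holds for all log-concave models (Section 4). We then give each weight its own scale hyperparameter. Our main result is a lower bound, with a matching upper bound, that locates the hyperprior variance at which the certificate breaks (Section 5).

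## 2 PAC-Bayesian Theory and the Marginal Likelihood

The sample $(X,Y)$ consists of $n$ independent examples $z_i=(x_i,y_i)$ from a distribution $\mathcal D$ on $\mathbb R^d\times\mathbb R$. A model is a prior $\pi$ on $\mathbb R^d$ and a likelihood $q(y-w\cdot x)$, where $q$ is a centered density. Dividing $x$ and $y$ by the noise level of the model, we take $q$ to have variance one. For a posterior $\rho$, let

$$F(\rho)=\mathbb E_{w\sim\rho}\,\frac1n\sum_{i=1}^n-\ln q(y_i-w\cdot x_i)+\frac1n\mathrm{KL}(\rho\|\pi).$$

The Bayesian posterior $\rho^*$ minimizes $F$, and $F(\rho^*)=-\frac1n\ln Z$, where $Z$ is the marginal likelihood [8, 21]. We will often use the Donsker–Varadhan change of measure,

$$\mathbb E_\rho\,\phi\le \mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi\, e^{\phi}.\tag{1}$$

Let $r=y-w\cdot x$ be the test residual, with $w\sim\rho$ and $(x,y)\sim\mathcal D$. We consider three risks:

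$$\mathcal L^{\rm nll}(\rho)=\mathbb E[-\ln q(r)],\qquad \mathcal L^{\log}(\rho)=\mathbb E\,\tfrac12\ln(1+r^2),\qquad \mathcal L^{b}(\rho)=\mathbb E\min\{b,\tfrac12\ln(1+r^2)\}.$$

The second is the Cauchy loss of robust regression, and the third is its clipped version. We write $\ln_+a=\max(\ln a,0)$ and $a^+=\max(a,0)$.

## 3 What the Marginal Likelihood Cannot Bound

**The sub-gamma bound.** Let $q$ be Gaussian, $\pi=\mathcal N(0,\sigma_\pi^2I)$, $x\sim\mathcal N(0,\sigma_x^2I)$ and $y\mid x\sim\mathcal N(w^*\cdot x,\sigma_\epsilon^2)$. Put $c=\sigma_x^2\sigma_\pi^2<1$ and $s^2=\sigma_x^2(\sigma_\pi^2d+\|w^*\|^2)+\sigma_\epsilon^2(1-c)$. Corollary 5 and Section 6 of [8] assert that, with probability at least $1-\delta$,

$$\forall\rho:\quad \mathcal L^{\rm nll}(\rho)\le F(\rho)+\tfrac1n\ln\tfrac1\delta+\tfrac{s^2}{2(1-c)}.\tag{2}$$

The proof factorizes an exponential moment over the examples. The losses share one draw from the prior, however, and are only conditionally independent. The argument is valid when every predictor is sub-gamma with the same parameters. Here this is not so, and the conclusion fails.

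**Proposition 1.**

1. *With probability at least $1-\Pr(\chi_n^2\ge n-1/c)^d$, which tends to $1-2^{-d}$, we have $\sup_\rho[\mathcal L^{\rm nll}(\rho)-F(\rho)]=\infty$.*
2. *For all fixed $K$ and $\delta$, there is a sequence of problems with $c=\frac12$ in which, for $\rho=\rho^*$, the left side of (2) exceeds $K$ times the right side with probability tending to one.*

*Proof.* For $\rho=\mathcal N(te_j,\sigma_\pi^2I)$, the difference in part 1 is a quadratic polynomial in $t$ with leading coefficient

$$\frac{\sigma_x^2}{2n}\Big(n-\frac1c-\sum_i\frac{x_{ij}^2}{\sigma_x^2}\Big).$$

The $d$ sums are independent $\chi^2_n$ variables, which proves part 1.

For part 2, take $w^*=0$, $\sigma_x=1$, $\sigma_\pi^2=\frac12$, $\sigma_\epsilon^2=n$ and $d=\lceil(1+a)n\rceil$ with $a>0$. Let $G=XX^\top$. Then $\lambda_{\min}(G)/n\to(\sqrt{1+a}-1)^2$ [20], and $\|Y\|^2/Y^\top G^{-1}Y$ has law $\chi^2_{d-n+1}$. In probability, the posterior mean therefore satisfies

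$$\|\hat w\|^2=Y^\top G(G+2I)^{-2}Y\sim Y^\top G^{-1}Y\sim n/a.$$

The left side of (2) is at least $\frac12\|\hat w\|^2$. On the right side,

$$F(\rho^*)=\tfrac1{2n}\ln\det(2\pi(I+G/2))+\tfrac1nY^\top(G+2I)^{-1}Y=O(\ln n),$$

and the last term is $(d+n)/2$. Now take $a$ small. ∎

**Growth of the loss.** The next example limits every bound that makes no assumption on $\mathcal D$.

**Proposition 2.** *Let $q$ be Gaussian, and let the weights be i.i.d. with a positive continuous density. Let $y=0$ and $B\ge1$. With probability $p$ let $x=Be_j$ for a uniform index $j$, and otherwise let $x=0$. If the sample contains $N$ nonzero inputs, then for every $\phi\ge0$,*

$$-\tfrac1n\ln Z\le\tfrac Nn\ln B+C,\qquad \mathbb E_{\rho^*}\mathbb E_{\mathcal D}\,\phi(|r|)\ge p\,(1-\tfrac nd)\,\mathbb E_\pi\,\phi(B|w_1|),$$

*where $C$ depends only on the law of $w_1$.*

*Proof.* At most $N$ coordinates are observed. Confining one to $[-1/B,1/B]$ has prior probability at least a constant times $1/B$. Confining them all makes every training residual at most one in absolute value. The unobserved coordinates keep their prior law. ∎

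Three choices of $p$, with $d$ large, give three obstructions.

- For $p=1/\ln B$, the mean of $-\frac1n\ln Z$ stays bounded as $B\to\infty$. The risk is unbounded for every nondecreasing $\phi$ with $\limsup_{r\to\infty}\phi(r)/\ln r=\infty$. Logarithmic growth is thus the most one can certify.
- For $p=1$, both $\mathcal L^{\log}(\rho^*)\ge\ln B-O(1)$ and $-\frac1n\ln Z\le\ln B+O(1)$ hold. No factor below one can stand in front of $-\frac1n\ln Z$.
- For $p=\frac12$ and $B=e^b$, we get $\mathcal L^b(\rho^*)-F(\rho^*)\ge b(\frac12-\frac Nn)-O(1)$. A high-probability bound must clip the loss and pay a binomial deviation of order $b/\sqrt n$.

## 4 PAC-Bayesian Bounds for Log-Concave Regression

For log-concave models, these are the only obstructions up to constants.

**Theorem 3.** *Let $\pi$ and $q$ be log-concave densities. For all $n$, $d$, $\mathcal D$ and every data-dependent posterior $\rho$,*

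$$\mathbb E\,\mathcal L^{\log}(\rho)\le\mathbb E\,F(\rho)+5.$$

*Moreover, for $b>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\forall\rho:\quad\mathcal L^b(\rho)\le F(\rho)+5+b\left(\sqrt{\frac{\ln(2/\delta)}{2n}}+\frac{4\ln(4/\delta)}n\right).$$

The proof is in Appendix A.2. The Bayesian posterior minimizes both bounds. In particular, the geometric mean of its test error is at most a universal constant times that of $Z^{-1/n}$. The theorem covers Gaussian and Laplace priors and noises, and uniform priors on convex bodies. Replacing $\delta$ by $\delta/L$ justifies selection among $L$ such models by their marginal likelihoods.

**Linearity is needed.** No bound valid for arbitrary predictors can imply Theorem 3. Take Gaussian $q$ and $\pi$, inputs uniform on $e_1,\dots,e_d$, labels $y=0$, and the predictors $B(w\cdot x+t)^+$. For $b>1$, choose $t$ so that $\pi(w_j+t\le0)=1/b$, the $w_j$ being i.i.d. Then $F(\rho^*)\le\ln b+1$, while $\mathcal L^b(\rho^*)\to b-1$ as $B,d\to\infty$. A single ReLU unit thus forces a gap of $b-\ln b-2$ for a loss with range $b$.

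## 5 Analysis of Hierarchical Priors

Section 5 of [8] extends the marginal likelihood bound to hierarchical Bayes. We examine this extension for automatic relevance determination [15] with log-normal scales. The noise $q$ is Gaussian and, independently for $j=1,\dots,d$,

$$\eta_j\sim\mathcal N(0,\gamma^2),\qquad w_j\mid\eta_j\sim\mathcal N(0,e^{2\eta_j}).$$

Both $\rho^*$ and $Z$ integrate over $\eta$. Call a factor $\alpha\ge0$ *valid* if there is a finite $C=C(\alpha,\gamma)$ such that

$$\mathbb E\,\mathcal L^{\log}(\rho^*)\le\alpha\,\mathbb E\big[-\tfrac1n\ln Z\big]+C\qquad\text{for all }n,\ d\text{ and }\mathcal D.$$

**Theorem 4.** *The infimum of the valid factors is $\max(1,\gamma^2)$. More precisely:*

1. *Every $\alpha\ge1$ with $\alpha>\gamma^2$ is valid.*
2. *No $\alpha<\max(1,\gamma^2)$ is valid. If $\alpha<\gamma^2$, there are $c_0>0$ and distributions $\mathcal D_n$ such that, for all large $n$,*
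$$\mathcal L^{\log}(\rho^*)\ge-\tfrac\alpha n\ln Z+c_0n,$$
*both in expectation and with probability at least $1-e^{-n^2}$.*

The threshold comes from the following trade-off. A weight of size $e^L$ costs about $L^2/(2\gamma^2)$ nats of marginal likelihood. Among $e^\vartheta$ features of size $e^{-\vartheta/2}$, one can fit the sample by luck while erring on a fraction $\vartheta/n$ of the population. Its errors have size $e^{L-\vartheta/2}$. Hence $n$ times its risk is about $\vartheta(L-\vartheta/2)$, whose maximum is $L^2/2$. Part 2 makes this example rigorous. Part 1, proved in Appendix A.3, shows that no distribution does worse.

*Proof of part 2.* Proposition 2 excludes $\alpha<1$. Let $\alpha<\gamma^2$, fix $p,\varepsilon\in(0,1)$, and put

$$d=\lceil n^2(1-p)^{-n}\rceil,\qquad\vartheta=\ln d,\qquad B=d^{1/2+2\varepsilon},\qquad L=\ln(B\sqrt d)=(1+2\varepsilon)\vartheta.$$

The label is always $B$. The coordinates of $x$ are independent, equal to $0$ with probability $p$ and to $d^{-1/2}$ otherwise.

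*Marginal likelihood.* With probability at least $1-e^{-n^2}$, some coordinate $j$ is nonzero in all $n$ inputs. We work on this event. Restricting to $\eta_j\in[L,L+1]$ gives

$$\pi(|w_j-e^L|\le1)\ge\exp\big(-L^2/(2\gamma^2)-O(L)\big).$$

Given $|w_j-e^L|\le1$, each training residual has prior second moment at most $1+\mathbb E w_1^2$. By Jensen's inequality,

$$-\ln Z\le L^2/(2\gamma^2)+O(n).\tag{3}$$

*Posterior.* Call a weight *large* if its absolute value exceeds $d^\varepsilon$. For large $n$, the other weights together contribute at most $d^{1/2+\varepsilon}\le B/4$ to any prediction. As $u\to\infty$, with $g$ standard normal,

$$\pi(|w_1|>e^u)\le\Pr(|g|>u^2)+\Pr(\eta_1>u-2\ln u)=e^{-(1-o(1))u^2/(2\gamma^2)}.$$

Let $k_0=\lceil10/\varepsilon^2\rceil$. A vector with at least two large weights falls in one of three sets.

- Its large weights have $\ell_1$ norm at most $e^L/2$. Then every residual is at least $B/4$, and the likelihood is at most $e^{-B^2/32}$.
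- It has at least $k_0$ large weights. This has prior probability at most $\exp(-(1-o(1))k_0\varepsilon^2\vartheta^2/(2\gamma^2))$.
- One weight exceeds $e^L/(2k_0)$ in absolute value and another is large. This has prior probability at most $\exp(-(1-o(1))(L^2+\varepsilon^2\vartheta^2)/(2\gamma^2))$.

The union bounds over indices cost only $e^{O(\vartheta)}$. The likelihood is at most one, so by (3) each set has posterior mass $o(1)$.

*Risk.* If $w$ has at most one large weight, a test input vanishes on that coordinate with probability $p$. The residual is then at least $3B/4$. Since $\vartheta\sim n\ln\frac1{1-p}$,

$$\mathcal L^{\log}(\rho^*)\ge(1-o(1))\frac{p\,\vartheta}2,\qquad-\frac1n\ln Z\le(1+o(1))\frac{(1+2\varepsilon)^2\vartheta}{2\gamma^2}\ln\frac1{1-p}.$$

The ratio of the leading terms tends to $\gamma^2$ as $p,\varepsilon\to0$. Small fixed $p$ and $\varepsilon$ give the high-probability claim. On the exceptional event, Jensen's inequality gives $-\ln Z\le n(B^2+O(1))=e^{O(n)}$. That event thus contributes $o(1)$ to $\mathbb E[-\ln Z]$, and the risk is nonnegative on it. ∎

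## 6 Conclusion

Without assumptions on the data, the marginal likelihood of a linear model certifies at most the logarithm of the test error. It does so for all log-concave models, and for log-normal relevance scales with $\gamma<1$. For $\gamma>1$ it can underestimate this risk by a factor arbitrarily close to $\gamma^2$, even though the hyperparameters are averaged exactly. The boundary case $\alpha=\gamma^2\ge1$ and the best constant in Theorem 3 remain open.

## A Supplementary Material

### A.1 Related Work

**Zhang (2006) [21].** His inequality bounds $\mathbb E_\rho[-\ln\mathbb E_{\mathcal D}\,q(r)]$ by $F(\rho)$ in expectation, for any prior. For centered Gaussian data and Gaussian $q$, this quantity equals $\mathbb E_\rho\frac12\ln(2\pi(1+\mathbb E_{\mathcal D}r^2))$, so the logarithmic scale is already visible. For general data it shows only that the residual is small with some probability. This is the closest earlier upper bound we know.

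**Shalaeva et al. (2020) [19] and later bounds [5, 17].** The first work restates the regression bound of [8] with inverse temperature below $1/c$, a form that Proposition 1 does not contradict, and sharpens it for Gaussian data. The others assume control of a cumulant generating function or of moments of the loss. Theorems 3 and 4 need no such information.

**Grünwald and Langford (2007) [9] and Zhu et al. (2026) [22].** These works exhibit and quantify Bayesian overfitting in classification. From the former we borrow the idea of many independent features, one of which fits by luck. The trade-off with the size of the weights, and the resulting threshold, appear to be new.

**Lotfi et al. (2022) [12] and Hodgkinson et al. (2023) [10].** Both study discrepancies between the marginal likelihood and generalization. The second identifies double descent as a source, and part 2 of Proposition 1 uses the same mechanism.

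**Other references.** Our proofs use several known devices: Gaussian smoothing of linear predictors [11], PAC-Bayesian martingale inequalities [18], priors that depend on a shadow sample [6], PAC-Bayesian bounds at several scales [1], and Maurey's random sparsification [16]. The use of Prékopa–Leindler in concentration arguments goes back at least to [14]. The chain rule for $\ln Z$ is classical, but by itself it controls only the average risk of the intermediate predictive distributions [2].

### A.2 Proof of Theorem 3

We use two published facts.

- *Prékopa–Leindler* (see [7]). If $f,f_0,f_1\ge0$ are measurable and $f(\varepsilon a+(1-\varepsilon)a')\ge f_1(a)^\varepsilon f_0(a')^{1-\varepsilon}$ for all $a,a'$, then $\int f\ge(\int f_1)^\varepsilon(\int f_0)^{1-\varepsilon}$. Consequently, marginals of log-concave densities are log-concave.
- *Marsiglietti–Kostina* [13, Theorem 3]. A real log-concave variable of variance $v$ has differential entropy at least $\frac12\ln v+\ln2$.

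Fix the sample. Draw synthetic weights and labels $(w',Y')$ from the log-concave density

$$J(w',Y')=\pi(w')\prod_iq(y_i'-w'\cdot x_i).$$

Let $Z(Y')$ be the density of $Y'$, and $H$ its entropy. Let $m_i(x)$ and $v_i(x)-1$ be the conditional mean and variance of $w'\cdot x$ given $y'_1,\dots,y'_{i-1}$. Set $m_i=0$ and $v_i=1$ where the conditioning density vanishes. These functions depend only on $(x_l,y'_l)_{l<i}$. The chain rule and the second fact give

$$H\ge\sum_i\mathbb E_{Y'}\tfrac12\ln v_i(x_i)+n\ln2.\tag{4}$$

Let $F(\rho)<\infty$, and put $D=F(\rho)-H/n$. Let $R=|y-w\cdot x|/\sqrt{v_i(x)}$, where the uniform index $i$, the weights $w\sim\rho$, the example $(x,y)\sim\mathcal D$ and $Y'$ are independent given the sample. Finally, let $\psi(a)=1-e^{-a^2}$.

**Lemma 5.** *For $\varepsilon\in(0,1)$ and $t\ge0$ there is a function $M$ of the sample, with $\mathbb EM\le1$ and with $M=1$ when $t=0$, such that for all samples and all $\rho$,*

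$$\mathbb E[\psi(t\varepsilon R)\mid X,Y]\le4t^2+2\Big(\varepsilon D+\ln\frac1{1-\varepsilon}+\frac{\ln M}n\Big).$$

*Proof.* Define

$$a_i(\bar w,z,\xi)=\frac{\bar w\cdot x+\xi-\varepsilon y-(1-\varepsilon)m_i(x)}{\sqrt{v_i(x)}},\qquad G(\bar w)=\sum_i\mathbb E_{z\sim\mathcal D,\,\xi\sim q}\,\psi(t\,a_i(\bar w,z,\xi)),$$

$$M=\mathbb E_{\bar w\sim\pi,\ \xi_1,\dots,\xi_n\sim q}\exp\Big(G(\bar w)-t^2\sum_ia_i(\bar w,z_i,\xi_i)^2\Big).$$

In $M$, the labels $Y'$ that enter $m_i$ and $v_i$ are defined by $\bar w\cdot x_i+\xi_i=\varepsilon y_i+(1-\varepsilon)y'_i$. Given $\bar w$, the function $a_i$ then depends only on $(z_l,\xi_l)_{l<i}$. Since $\mathbb Ee^{-t^2a_i^2}\le e^{-\mathbb E\psi(ta_i)}$, integrating the pairs $(z_i,\xi_i)$ from last to first gives $\mathbb EM\le1$.

Changing variables from $\xi$ to $Y'$ gives

$$M=(1-\varepsilon)^n\int I(Y')\,e^{-t^2\sum_i\hat a_i^2}\,dY',\qquad I(Y')=\int J\big(\bar w,\varepsilon Y+(1-\varepsilon)Y'\big)e^{G(\bar w)}d\bar w.$$

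Here $\hat a_i=(1-\varepsilon)(y_i'-m_i(x_i))/\sqrt{v_i(x_i)}$ has second moment at most one under $J$.

The function $1-e^{-a}$ is increasing and subadditive on $[0,\infty)$, so $\psi(a+a')\le2\psi(a)+2a'^2$. For fixed $Y'$ this yields

$$G(\varepsilon w+(1-\varepsilon)w')\ge\tfrac12T(w)-t^2W(w'),$$

where

$$T(w)=\sum_i\mathbb E_z\,\psi\Big(\frac{t\varepsilon(y-w\cdot x)}{\sqrt{v_i(x)}}\Big),\qquad W(w')=\sum_i\mathbb E_x\frac{1+(w'\cdot x-m_i(x))^2}{v_i(x)}.$$

Note that $\mathbb E_JW=n$. Log-concavity of $J$ and Prékopa–Leindler give

$$I(Y')\ge\Big(\int J(w,Y)e^{T(w)/(2\varepsilon)}dw\Big)^\varepsilon\Big(\int J(w',Y')e^{-t^2W(w')/(1-\varepsilon)}dw'\Big)^{1-\varepsilon}.$$

Apply (1) to the first integral and Jensen's inequality to the second:

$$\ln I(Y')\ge\tfrac12\mathbb E_\rho T-\varepsilon nF(\rho)+(1-\varepsilon)\ln Z(Y')-t^2\,\mathbb E[W\mid Y'].$$

Restrict the integral defining $M$ to $\{Z(Y')>0\}$, view it as an expectation under $Z(\cdot)$, and apply Jensen's inequality again:

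$$\ln M\ge n\ln(1-\varepsilon)+\tfrac12\mathbb E_{Y'}\mathbb E_\rho T-\varepsilon nF(\rho)+\varepsilon H-2nt^2.$$

This rearranges to the claim. ∎

Taking $t=0$ and $\varepsilon\to0$ shows that $D\ge-1$, a known property of log-concave densities [4]. For $u\ge2$, take $\varepsilon=(2e^{-u})^{2/3}\le\frac12$ and $t^2=\varepsilon/4$, and write $M_u$ for the resulting $M$. Then $t\varepsilon=e^{-u}$ and $\ln\frac1{1-\varepsilon}\le\frac32\varepsilon$. By Markov's inequality,

$$\Pr(R>e^u\mid X,Y)\le5.1\,(D+2)\,e^{-2u/3}+\frac{2e}{e-1}\,\frac{\ln M_u}n.\tag{5}$$

Since $v_i\ge1$, we also have

$$\tfrac12\ln(1+r^2)\le\tfrac12\ln v_i(x)+\max(\ln R,2)+0.01.\tag{6}$$

For $D\ge-1$, put $u_0=\frac32\ln(5.1(D+2))\ge2$. Using $\frac32\ln(D+2)\le D+1.11$,

$$0.01+u_0+\int_{u_0}^\infty5.1\,(D+2)e^{-2u/3}du=1.51+u_0\le D+5.1.\tag{7}$$

**In expectation.** Assume $\mathbb EF(\rho)<\infty$. Then $H$ is integrable, because $\ln2\le H/n\le F(\rho)+1$. Average (5) over the sample and use $\mathbb E\ln M_u\le0$. By (7), applied to $\mathbb ED$, the last two terms of (6) have mean at most $\mathbb ED+5.1$. The input $x_i$ is independent of the function $v_i$, so by (4) the first term has mean at most $\mathbb EH/n-\ln2$. The sum is at most $\mathbb EF(\rho)+5$.

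**With high probability.** Clip the first two terms on the right of (6) at $b$. The function $x\mapsto\mathbb E_{Y'}\min\{b,\frac12\ln v_i(x)\}$ takes values in $[0,b]$ and depends only on $x_1,\dots,x_{i-1}$. By the Azuma–Hoeffding inequality [3] and (4), with probability at least $1-\delta/2$ the first term contributes at most

$$H/n-\ln2+b\sqrt{\ln(2/\delta)/(2n)}.$$

By (5) and (7), the remaining terms contribute at most $D+5.1+4b\bar M/n$, where $\bar M=\frac1b\int_2^{b+2}\ln_+M_u\,du$. Jensen's inequality gives $\mathbb Ee^{\bar M}\le2$, so $\bar M\le\ln(4/\delta)$ with probability at least $1-\delta/2$. Neither event depends on $\rho$. ∎

### A.3 Proof of Part 1 of Theorem 4

Fix an integer $m\ge2$ and let $\varepsilon=1/m$. Below, $C$ denotes constants that depend only on $\varepsilon$ and $\gamma$. We may assume $\mathbb E[-\ln Z]<\infty$.

**Step 1: decomposing the marginal likelihood.** Let $K_\eta=I+X\,\mathrm{diag}(e^{2\eta})X^\top$, $Q=Y^\top K_\eta^{-1}Y$ and $H=\frac12\ln\det K_0\ge0$. Let $\rho_0$ be the posterior of $\eta$, and $\mathcal K$ its KL divergence from the hyperprior. Then

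$$-\ln Z=\mathbb E_{\rho_0}\big[\tfrac12\ln\det(2\pi K_\eta)+\tfrac12Q\big]+\mathcal K.$$

By the Cauchy–Binet formula, $\det K_\eta$ is a polynomial in the $e^{2\eta_j}$ with nonnegative coefficients. Hence $\frac12\ln\det K_\eta$ is convex in $\eta$. It is therefore at least $H+h\cdot\eta$, where $h$ is the diagonal of $X^\top K_0^{-1}X$. The entries of $h$ lie in $[0,1]$ and sum to at most $n$. By (1), $-\mathbb E_{\rho_0}h\cdot\eta\le\varepsilon\mathcal K+\gamma^2n/(2\varepsilon)$. Thus

$$H+\tfrac12\mathbb E_{\rho_0}Q+(1-\varepsilon)\mathcal K\le-\ln Z+Cn.\tag{8}$$

**Step 2: pools of examples.** Draw $n$ independent pools of $m$ i.i.d. examples, and select $z_i$ uniformly from pool $i$. The unselected examples are independent of the sample. Put $N=mn$. Give each example $z$ of the pools a private coordinate by setting $\tilde x_z=(x,e_z)\in\mathbb R^{d+N}$. Let $P$ be the orthogonal projection onto the $N$-dimensional span $V$ of these vectors, and define

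$$A_j=\|Pe_j\|^2\le1,\qquad\omega_j=Pe_j/\sqrt{A_j},\qquad\text{so that }\sum_jA_j=N.$$

Indices with $A_j=0$ are omitted from the sums below. These objects do not depend on the selection.

Draw $\eta\sim\rho_0$, extend it by zeros on the private coordinates, and let $\Lambda=\mathrm{diag}(e^\eta)$. Consider the affine space of vectors $a$ that vanish on the private coordinates of unselected examples and satisfy $\langle\Lambda a,\tilde x_{z_i}\rangle=y_i$ for all $i$. It has codimension $N$ and squared distance $Q$ from the origin.

Let $g\sim\mathcal N(0,I_{d+N})$ be independent of everything so far, and let $g+\Delta$ be its projection onto this space. Then

$$\mathbb E\|\Delta\|^2=\mathbb EQ+N.\tag{9}$$

Put $\theta=\Lambda(g+\Delta)$. By Gaussian conditioning, its first $d$ coordinates form a draw $w$ from $\rho^*$. The residual $r(z)=y-\langle P\theta,\tilde x_z\rangle$ is zero on selected examples and equals $y-w\cdot x$ on the others.

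Let $\Gamma$ be positive definite on $V$, let $G\sim\mathcal N(0,\Gamma)$, and let $z$ belong to pool $i$. Regress $\langle G,\tilde x_z\rangle$ on $\langle G,\tilde x_{z_l}\rangle$, $l<i$. Call the coefficients $c_l$ and the residual variance $v_i^\Gamma(z)$. For $f\in V$, define

$$e_i^\Gamma(f,z)=\big(y-\langle f,\tilde x_z\rangle\big)-\sum_{l<i}c_l\big(y_l-\langle f,\tilde x_{z_l}\rangle\big).$$

Since $r(z_l)=0$,

$$f\sim\mathcal N(P\theta,\Gamma)\quad\Longrightarrow\quad e_i^\Gamma(f,z)\sim\mathcal N\big(r(z),v_i^\Gamma(z)\big).\tag{10}$$

For $\Gamma=I$, write $v_i(z)$ for this variance. It equals $1+x^\top(I+\sum_{l<i}x_lx_l^\top)^{-1}x$, and $\sum_i\frac12\ln v_i(z_i)=H$. Let $R=|r(z)|/\sqrt{v_i(z)}$, where $i$ is uniform and $z$ is a uniform unselected member of pool $i$. As $v_i\ge1$,

$$n\,\mathbb E\mathcal L^{\log}(\rho^*)\le\mathbb EH+n\,\mathbb E\ln_+R+n.\tag{11}$$

**Step 3: a PAC-Bayesian inequality at each error level.** Let $\lambda=\ln(1/\varepsilon)$ and $u_0=2\lambda/\varepsilon^2$. Fix $u\ge u_0$ and put $T=e^{\varepsilon u}\ge1/\varepsilon$. For a vector $k$ of nonnegative integers, let

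$$\Gamma_k=e^{2u}\Big(I+\sum_{j:\,k_j\ge1}e^{2k_j}\omega_j\omega_j^\top\Big).$$

Define a reference law on pairs $(k,f)$ that depends only on the pools. With $\nu_j=A_j/T$, the $k_j$ are independent, equal to $l\ge1$ with probability $\nu_j/(l(l+1))$, and zero otherwise. Given $k$, draw $f\sim\mathcal N(0,\Gamma_k)$.

Let $B_i$ be the set of examples $z$ in pool $i$ such that

$$v_i^{\Gamma_k}(z)>T^2e^{2u}v_i(z)\qquad\text{or}\qquad|e_i^{\Gamma_k}(f,z)|>T\sqrt{v_i^{\Gamma_k}(z)}.$$

Given the pools and $(k,f)$, this set is determined by $z_1,\dots,z_{i-1}$. Hence

$$\exp\sum_i\big[(1-\varepsilon)|B_i|/m-\lambda\mathbf 1\{z_i\in B_i\}\big]$$

has mean at most one over the selection. Now draw $k$ from any law depending on the pools, the selection, $\eta$ and $g$, and draw $f\sim\mathcal N(P\theta,\Gamma_k)$. Let $\mathrm{KL}_u$ be the divergence of this law from the reference law. By (1) and Jensen's inequality,

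$$(1-\varepsilon)\,\mathbb E\sum_i|B_i|/m\le\mathbb E\,\mathrm{KL}_u+\lambda\,\mathbb E\sum_i\mathbf 1\{z_i\in B_i\}.$$

Consider the selected examples first. The ratios $v_i^{\Gamma_k}(z_i)/(e^{2u}v_i(z_i))$ are at least one. Their product is the determinant of $e^{-2u}\Gamma_k$ compressed to the span of the $\tilde x_{z_i}$. By Hadamard's inequality, it is at most

$$\prod_{j:\,k_j\ge1}(1+e^{2k_j})\le e^{3\sum_jk_j}.$$

So at most $3\sum_jk_j/(2\varepsilon u)\le(\varepsilon/\lambda)\sum_jk_j$ selected examples meet the first condition. By (10), each meets the second with probability at most $T^{-2}$.

Next, suppose that $|r(z)|>2T^2e^u\sqrt{v_i(z)}$. Either $z$ meets the first condition, or $|r(z)|>2T\sqrt{v_i^{\Gamma_k}(z)}$. By (10), in both cases $z\in B_i$ with probability at least $1-\varepsilon$. A fraction $1-\varepsilon$ of each pool is unselected. Therefore

$$(1-\varepsilon)^3\,n\Pr\big(R>2e^{(1+2\varepsilon)u}\big)\le\mathbb E\Big[\mathrm{KL}_u+\varepsilon\sum_jk_j\Big]+\frac{Cn}T.\tag{12}$$

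**Step 4: choosing the law of $k$.** With $\beta_j=\sqrt{A_j}\,e^{\eta_j-u}$, we have $e^{-u}P\theta=\sum_j\beta_j(g_j+\Delta_j)\omega_j$. Define

$$U_j=\tfrac12\ln A_j+(1+\varepsilon)\eta_j^+.$$

Call $j$ *heavy* if $u<U_j$, and *light* otherwise. Let $\zeta_j=\beta_j(g_j+\Delta_j)$ for heavy $j$, and $\zeta_j=\beta_j\Delta_j$ for light $j$. Put $p_j=\min(1,|\zeta_j|)$. Independently for each $j$, set $k_j$ to $\bar k_j=1+\lfloor\ln_+|\zeta_j|\rfloor$ with probability $p_j$, and to zero otherwise. Write

$$e^{-u}P\theta=\sum_{j:\,k_j\ge1}(\zeta_j/p_j)\,\omega_j+\varrho.$$

Because $|\zeta_j|/p_j\le e^{\bar k_j}$, we have $\langle P\theta,\Gamma_k^{-1}P\theta\rangle\le\#\{j:k_j\ge1\}+\|\varrho\|^2$. The sampling is unbiased, and coordinate $j$ contributes variance $\zeta_j^2(1-p_j)/p_j\le p_j$. Hence

$$\mathbb E_k\|\varrho\|^2\le\Big\|\sum_{j\text{ light}}\beta_jg_j\omega_j\Big\|^2+\sum_jp_j.$$

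The first term has mean $\sum_{j\text{ light}}\beta_j^2$ over $g$. This bounds the Gaussian part $\frac12\mathbb E_k\langle P\theta,\Gamma_k^{-1}P\theta\rangle$ of $\mathrm{KL}_u$.

Since $\nu_j\le\frac12$, the law of $k_j$ contributes at most $p_j\ln\big(p_j\bar k_j(\bar k_j+1)/\nu_j\big)+2\nu_j$. Use $\ln(l(l+1))\le\varepsilon l+C$ and $\sum_j\nu_j=N/T$. The right side of (12) is then at most $Cn/T+\mathbb E\sum_j\chi_j(u)$, where

$$\chi_j(u)=p_j\big[\ln_+(p_j/\nu_j)+2\varepsilon\ln_+|\zeta_j|+C\big]+\beta_j^2\,\mathbf 1\{j\text{ light}\}.$$

**Step 5: integrating over the levels.** Fix $j$ and drop it from the notation. Put $\mu=\min(1,e^{2U})$.

*Heavy levels.* These exist only if $U>0$. In that case $\mu=1$, $\eta>0$ and $U\le2\eta$. Their contribution to $\int_{u_0}^\infty\chi\,du$ is at most

$$U\big[\ln(1/A)+\varepsilon U+2\varepsilon(\eta+|g|+|\Delta|)+C\big].$$

The first term produces the sharp constant:

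$$U\ln(1/A)=2U\big((1+\varepsilon)\eta-U\big)\le\tfrac12(1+\varepsilon)^2\eta^2.$$

By Young's inequality, the whole contribution is at most

$$\mu\big[(\tfrac12+15\varepsilon)\eta^2+2\varepsilon g^2+C\big]+2\varepsilon\Delta^2.$$

*Light levels.* Here $u\ge U^+$, so $\beta\le\bar\beta:=e^{-\varepsilon\eta^+}\sqrt\mu$. Also $p\le\beta|\Delta|$, $\beta^2/\nu\le e^{2\eta^+}$ and $p\ln_+|\zeta|\le\beta|\Delta|$. With $\ln_+a\le\sqrt a$, these give

$$\chi\le\beta|\Delta|\big(\sqrt{|\Delta|/\beta}+2\eta^++C\big)+\beta^2.$$

Since $du=-d\beta/\beta$, the light levels contribute at most

$$2|\Delta|^{3/2}\bar\beta^{1/2}+(2\eta^++C)\bar\beta|\Delta|+\bar\beta^2\le\varepsilon\Delta^2+C\mu.$$

The last step uses Young's inequality and $\eta^+e^{-\varepsilon\eta^+}\le1/\varepsilon$.

The vector $g$ is independent of the $\mu_j$. Adding both contributions therefore gives

$$\mathbb E\int_{u_0}^\infty\chi_j\,du\le3\varepsilon\,\mathbb E\Delta_j^2+\mathbb E\,\mu_j\varphi(\eta_j),\qquad\varphi(\eta)=(\tfrac12+15\varepsilon)\eta^2+C.\tag{13}$$

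**Step 6: charging the hyperprior.** Let $\kappa=(1+32\varepsilon)\gamma^2$. We have $\mu_j\le1$ and $\mu_j\le A_je^{4|\eta_j|}$. For $j\le d$, under the hyperprior and given the pools,

$$\mathbb E\,e^{\mu_j\varphi(\eta_j)/\kappa}\le1+A_j\,\mathbb E\,e^{4|\eta_j|+\varphi(\eta_j)/\kappa}\le1+CA_j.$$

The last expectation is finite because $(\frac12+15\varepsilon)/\kappa<1/(2\gamma^2)$. The private coordinates have $\eta_j=0$ and contribute at most $CN$ to $\sum_j\mu_j\varphi(\eta_j)$. By (1),

$$\mathbb E_{\rho_0}\sum_j\mu_j\varphi(\eta_j)\le\kappa\mathcal K+Cn.$$

Integrate (12) over $u\ge u_0$, and use this bound with (9), (11) and (13):

$$n\,\mathbb E\mathcal L^{\log}(\rho^*)\le\mathbb EH+\frac{1+2\varepsilon}{(1-\varepsilon)^3}\big(3\varepsilon\,\mathbb EQ+\kappa\,\mathbb E\mathcal K\big)+Cn.$$

Since $\alpha>\gamma^2$, we can choose $\varepsilon$ so small that the coefficient of $\mathbb EQ$ is at most $\frac12$ and that of $\mathbb E\mathcal K$ is at most $\alpha(1-\varepsilon)$. Since $\alpha\ge1$ and $H,Q\ge0$, inequality (8) bounds the right side by $\alpha\,\mathbb E[-\ln Z]+\alpha Cn$. ∎
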